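\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fii}{\mathfrak{i}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\se}{\mathfrak{se}}
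\newcommand{\hol}{\mathfrak{hol}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\gr}{gr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Actuator layouts that guarantee configuration tracking for every inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask which body-fixed actuators allow a left-invariant mechanical system to track every curve of configurations, whatever its inertia. Controls are unbounded and there is no other external force. On $\SE(3)$ this happens exactly when the actuators produce two independent couples and a wrench with nonzero force. On a compact group, if the unactuated directions form a subalgebra $\fm$, it happens exactly when $\fm$ and a proper ideal never span the Lie algebra. For tracking from rest, ideals must be replaced by subalgebras. For $n\geq3$, $n\neq4$, the least number of actuators giving tracking for every inertia is $n-1$ on $\SO(n)$ and $n$ on $\SE(n)$. The proofs combine averaging with a way of producing new forces out of an arbitrarily small initial spin.
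\end{abstract}

\maketitle

\section{Introduction}

A mechanical control system has the configuration tracking property (CTP) if every curve of configurations is a uniform limit of its trajectories, the initial velocity being free. Sufficient conditions for this property, based on symmetric products and Lie brackets, were obtained in \cite{BLbook,BS10,BS15}. They apply to one system at a time. The actuators of a vehicle, however, are fixed by design, while its inertia changes with the payload and with the surrounding fluid.

Barbero-Li\~n\'an and Sigalotti \cite{BS15}, completing the work in \cite{CS,BS10}, showed that a submarine with a thrust along one axis and torques about the other two has the CTP for every diagonal inertia matrix. This suggests a general question. Which layouts of actuators on a Lie group give tracking for \emph{every} left-invariant metric, and how few actuators are needed? The control laws are allowed to depend on the metric. We consider unbounded controls and no other external force.

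On $\SE(3)$ we give a complete answer. A layout works for every positive definite inertia matrix if and only if it produces two independent couples and a wrench with nonzero force. The initial velocity can then be prescribed as well (Theorem~\ref{thm:se3}).

On a compact group we give a complete answer when the unactuated directions form a subalgebra $\fm$ of the Lie algebra $\fg$ (Theorem~\ref{thm:compact}). The CTP holds for every inertia if and only if $\fm+\fii\neq\fg$ for every proper \emph{ideal} $\fii$. Tracking from rest holds for every inertia if and only if $\fm+\fh\neq\fg$ for every proper \emph{subalgebra} $\fh$. Between the two conditions lie systems whose symmetric products and Lie brackets are all tangent to a proper subgroup. They cannot leave a coset of that subgroup when started at rest, and the criteria in \cite{BLbook,BS10,BS15} do not give their CTP. We show that an arbitrarily small initial spin lets them track every curve.

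For $n\geq3$, $n\neq4$, we then prove that, among all layouts, the least number of actuators giving the CTP for every inertia is $n-1$ on $\SO(n)$ and $n$ on $\SE(n)$ (Theorem~\ref{thm:min}). The minimum on $\SE(n)$ is attained by the $n$-dimensional version of the submarine in \cite{BS15}. This vehicle tracks from rest for every inertia exactly when $n$ is odd and different from $7$.

Controllability of rigid bodies and underwater vehicles with few inputs has been widely studied, see for instance \cite{Crouch,BLL,LR}. Accessibility of mechanical systems at rest is described in \cite{LM}, and at some nonzero velocities in \cite{B11}. Deryabin \cite{Der} considered the number of controls needed for all inertia operators in a different problem, the controllability of a first-order system with fixed momentum. We are not aware of an earlier characterization of the layouts that give tracking for every inertia.

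Section~\ref{s:prelim} describes the systems and states three results from Lie theory. Section~\ref{s:track} recalls the approximation results we rely on and derives an obstruction to tracking. The new criteria are proved in Section~\ref{s:main}, which ends with the underwater vehicle.

\section{Notation and preliminaries}\label{s:prelim}

Throughout, $G$ is a connected Lie group with identity $e$ and Lie algebra $\fg\neq0$, and $I=[0,\tau]$ with $\tau>0$. The body velocity $\xi$ of a curve $g\colon I\to G$ is defined by $\dot g=g\xi$. We write $\ad^*_\xi\mu=\mu\circ\ad_\xi$ for $\mu\in\fg^*$. Complexifications carry the subscript $\C$. A Lie algebra is called compact if it has an $\ad$-invariant inner product.

\subsection{Left-invariant mechanical control systems}

\begin{defn}
An \textbf{inertia} is an inner product $\M$ on $\fg$, also seen as a map $\fg\to\fg^*$. A \textbf{layout} is a subspace $F\subset\fg^*$. Its \textbf{number of actuators} is $\dim F$, and its \textbf{passive space} is the annihilator $\fm\subset\fg$ of $F$. We denote by $\Sigma(\fm,\M)$ the system
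\begin{equation}\label{eq:sys}
\dot g=g\xi,\qquad \M\dot\xi=\ad^*_\xi\M\xi+u,\qquad u\in L^\infty(I,F).
\end{equation}
Its trajectories $g\colon I\to G$ are called \textbf{$\fm$-admissible}.
\end{defn}

Orthogonal complements in $\fg$ refer to $\M$. System \eqref{eq:sys} is the affine connection control system of the left-invariant metric $\M$, with left-invariant control vector fields spanning $\fm^\perp$ (see \cite{BLbook,BLL}). Consider the quadratic forms
\[
b_w(\xi)=\M(\xi,[\xi,w]),\qquad w\in\fg .
\]
A curve with Lipschitz body velocity is $\fm$-admissible if and only if
\begin{equation}\label{eq:adm}
\frac{d}{dt}\M(\xi,w)=b_w(\xi)\qquad\text{for all }w\in\fm .
\end{equation}
In particular, shrinking $\fm$ enlarges the set of admissible curves. The symmetric product $\langle X:Y\rangle=\nabla_XY+\nabla_YX$ of the Levi-Civita connection satisfies, on left-invariant vector fields,
\begin{equation}\label{eq:symprod}
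\M(\langle v:v\rangle,w)=-2b_w(v).
\end{equation}

\subsection{Results from Lie theory}

The following theorems are used only in Section~\ref{s:spin}. The Lie algebras in their statements are real and finite-dimensional.

\begin{thm}[Ozeki \cite{Ozeki}, see also \cite{Koszul}]\label{thm:ozeki}
If a compact Lie algebra is the direct sum, as a vector space, of two subalgebras, then it is isomorphic to their product.
\end{thm}

\begin{thm}[Mostow \cite{Mostow}]\label{thm:mostow}
A completely reducible group of automorphisms of a Lie algebra preserves some Levi subalgebra.
\end{thm}

\begin{thm}[Gabber \cite{Gabber}]\label{thm:gabber}
Let $N$ be a module over the enveloping algebra $U(\fn)$ of a Lie algebra $\fn$, generated by a finite-dimensional subspace $W$. Filter $N$ by the spaces $U_j(\fn)W$, where $U_j(\fn)$ is the standard filtration. Then the radical of the annihilator of $\gr N$ in the symmetric algebra $\mathrm S(\fn)$ is closed under the Poisson bracket that extends the Lie bracket of $\fn$.
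\end{thm}

\section{Tracking problem}\label{s:track}

Fix a Riemannian distance on $G$. The first two properties below are those studied in \cite{BS15}.

\begin{defn}
The system $\Sigma(\fm,\M)$ has the \textbf{CTP} if, for every $\tau>0$, every $\mathcal C^1$ curve $\gamma\colon[0,\tau]\to G$ and every $\epsilon>0$, some $\fm$-admissible curve $g$ with $g(0)=\gamma(0)$ stays within distance $\epsilon$ of $\gamma$ at all times. It has the \textbf{strong CTP (SCTP)} if $g$ can be chosen with $\dot g(0)=\dot\gamma(0)$. It \textbf{tracks from rest} if $g$ can be chosen with $\dot g(0)=0$, and \textbf{from almost rest} if $g$ can be chosen with $|\dot g(0)|<\epsilon$.
\end{defn}

\begin{remark}
A small reparametrization makes $\dot\gamma(0)$ vanish. Hence
\[
\text{SCTP}\ \Rightarrow\ \text{tracking from rest}\ \Rightarrow\ \text{tracking from almost rest}\ \Rightarrow\ \text{CTP}.
\]
It is enough to check each property on smooth curves $\gamma$. Since controls can be approximated in $L^1$ by smooth ones, $g$ may be taken smooth too.
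\end{remark}

\subsection{Previous tracking results}

Let $\K_0$ be the space of smooth sections of the left-invariant distribution $\fm^\perp$. Following \cite{BS10}, set
\[
\K_{l+1}=\overline{\K_l-\mathrm{co}\{\langle Z:Z\rangle\mid Z\in\K_l\cap(-\K_l)\}},
\]
where $\mathrm{co}$ is the convex hull and the closure refers to uniform convergence on compact sets.

\begin{prop}[{\cite[Proposition 3.5]{BS15}, after \cite[Theorem 4.4]{BS10}}]\label{prop:BS}
Let $\gamma$ be a smooth curve such that $\nabla_{\dot\gamma}\dot\gamma$ is a finite combination of elements of some $\K_l$ with smooth nonnegative coefficients depending on time. Then $\gamma$ is a uniform limit of $\fm$-admissible curves with the same initial position and velocity.
\end{prop}

\begin{prop}[{\cite{Liu,SL}, see \cite[Proposition 3.3]{BS15}}]\label{prop:LS}
Let $\fb$ be a subspace of the Lie algebra of a Lie group, and let $\fa$ be the subalgebra it generates. Every smooth curve with body velocity in $\fa$ is a uniform limit of smooth curves with the same initial point and with body velocity in $\fb$.
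\end{prop}

In Proposition~\ref{prop:LS} the initial body velocity of the approximating curves can be prescribed in $\fb$, by changing their body velocity on a very short time interval.

\subsection{An obstruction to tracking}

Definite symmetric products are a known obstruction to local controllability at rest \cite{BL05}. Here we need a version that holds for arbitrarily large initial velocities.

\begin{lemma}\label{lem:obs}
Let $V$ be an open neighbourhood of $e$. Assume that there are smooth functions $\varphi\colon TV\to\R$ and $z\colon V\to\R$, with $dz(e)\neq0$, and a constant $c>0$ such that
\[
\dot\varphi\geq c(\varphi^2+\dot z^2)
\]
along every $\fm$-admissible curve in $V$. Then $\Sigma(\fm,\M)$ does not have the CTP.
\end{lemma}

\begin{proof}
Take an admissible curve $[0,3]\to V$. We have $|\varphi|\leq1/c$ on $[1,2]$, since otherwise $\dot\varphi\geq c\varphi^2$ would force a blow-up, forward or backward, in time less than $1$. Thus $\int_1^2\dot z^2\leq2/c^2$, and
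\[
|z(t)-z(s)|\leq c^{-1}\sqrt{2|t-s|},\qquad s,t\in[1,2].
\]
This inequality passes to uniform limits. It fails on a smooth curve in $V$ along which $z$ changes fast enough.
\end{proof}

When the inertia is free to vary, the obstruction reduces to the Hautus test of linear control theory.

\begin{prop}\label{prop:hautus}
Assume that, for some $w\in\fm$, the operator $\ad^*_w$ has no eigenvector in $F_\C$. Then the CTP fails for a nonempty open set of inertias.
\end{prop}

\begin{proof}
Note that $\fm\neq0$. Let $\varpi\colon\fg\to\fg/\fm$ be the projection and let $\sigma$ be a linear section. Put $A=\varpi\ad_w\sigma$ and $B=\varpi\ad_w|_\fm$. An element $f\neq0$ of $(\fg/\fm)^*_\C=F_\C$ with $fA=\lambda f$ and $fB=0$ would be an eigenvector of $\ad^*_w$. Hence the pair $(A,B)$ is controllable. By pole placement and Lyapunov's lemma \cite{Sontag}, there are a linear map $L\colon\fg/\fm\to\fm$ and an inner product $\beta$ on $\fg/\fm$ such that $\beta(x,(A+BL)x)<0$ for $x\neq0$.

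Choose $\M$ so that $\sigma+L$ is an isometry from $(\fg/\fm,\beta)$ onto $\fm^\perp$. Then
\[
b_w((\sigma+L)x)=-\beta(x,(A+BL)x),
\]
so $b_w$ is positive definite on $\fm^\perp$. This is an open condition on $\M$, and we show that it rules out the CTP.

Let $(w_i)$ be a basis of $\fm$ and $p_i=\M(\xi,w_i)$. For $C$ large, the form $b_w+C\sum p_i^2$ is positive definite on $\fg$. Choose functions $z_i$ with $z_i(e)=0$ and $dz_i(e)=\M(\cdot,w_i)$, and set $\varphi=\M(\xi,w)+C\sum z_ip_i$. By \eqref{eq:adm},
\[
\dot\varphi=b_w(\xi)+C\sum\big(\dot z_ip_i+z_ib_{w_i}(\xi)\big).
\]
This quadratic form in $\xi$ depends continuously on $g$ and is positive definite at $e$. Since $\varphi$ and $\dot z_1$ are linear in $\xi$, Lemma~\ref{lem:obs} applies near $e$.
\end{proof}

\section{Tracking conditions independent of the inertia}\label{s:main}

We use two ways of shrinking the passive space. The first one, in Section~\ref{s:core}, is the averaging of Proposition~\ref{prop:BS} written in left-invariant form. The second one, prepared in Section~\ref{s:hol} and proved in Section~\ref{s:spin}, needs a nonzero initial momentum. The remaining subsections draw the consequences.

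\subsection{The core of a layout}\label{s:core}

Fix $\M$. Set $\fm_0=\fm$ and
\[
\fm_{l+1}=\mathrm{span}\{w\in\fm_l\mid b_w\geq0\text{ on }\fm_l^\perp\}.
\]
This decreasing sequence stabilizes at a subspace that we call the \textbf{core} of $\fm$.

A subalgebra $\fk$ is called \textbf{isometric} if $b_w$ vanishes on $\fk^\perp$ for every $w\in\fk$. Equivalently, $\ad\fk$ acts by skew-symmetric maps on $\fg/\fk\simeq\fk^\perp$. A subalgebra $\fm$ is called \textbf{traceless} if $\ad_w$ has zero trace on $\fg/\fm$ for every $w\in\fm$. If $\fg$ is compact or $\fg=\se(n)$, then all the operators $\ad_w$ have imaginary spectrum, so every subalgebra is traceless.

\begin{lemma}\label{lem:core}
Let $\fk$ be the core of $\fm$.
\begin{enumerate}
\item Every smooth $\fk$-admissible curve is a uniform limit of $\fm$-admissible curves with the same initial position and velocity.
\item If $\fm$ is a traceless subalgebra, then $\fk$ is an isometric subalgebra.
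\end{enumerate}
\end{lemma}

\begin{proof}
(1) We show by induction that $\K_l$ contains the left-invariant fields in $\fm_l^\perp$. If this holds for $l$, then $\K_{l+1}$ contains the closure of the convex cone
\[
\fm_l^\perp-\mathrm{co}\{\langle v:v\rangle\mid v\in\fm_l^\perp\}\subset\fg .
\]
By \eqref{eq:symprod}, the dual cone is $\{w\in\fm_l\mid b_w\geq0\text{ on }\fm_l^\perp\}$. By the bipolar theorem, the closure contains $\fm_{l+1}^\perp$. The covariant acceleration of a $\fk$-admissible curve lies in $\fk^\perp$, so Proposition~\ref{prop:BS} applies.

(2) Assume that $\fm_l$ is a traceless subalgebra. For $w\in\fm_l$, let $A_w$ be the map induced by $\ad_w$ on $\fg/\fm_l\simeq\fm_l^\perp$. On this space $b_w(v)=-\M(v,A_wv)$. A semidefinite form with zero trace vanishes, so $\fm_{l+1}=\{w\in\fm_l\mid A_w^T=-A_w\}$. This is a subalgebra.

The map $y\mapsto A_y+A_y^T$ embeds $\fm_l/\fm_{l+1}$ in the space of symmetric operators. For $w\in\fm_{l+1}$ it turns $\ad_w$ into the commutator with $A_w$, which is skew-symmetric for the trace form. Hence $\ad_w$ has zero trace on $\fm_l/\fm_{l+1}$, and $\fm_{l+1}$ is traceless. The claim follows by induction, since $\fm_{l+1}=\fm_l$ means that $\fm_l$ is isometric.
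\end{proof}

\subsection{Holonomy of the passive momentum}\label{s:hol}

Let $\fk$ be an isometric subalgebra. Write $\fd=\fk^\perp$, let $\fh$ be the subalgebra generated by $\fd$, and let $\pr\colon\fg\to\fk$ be the orthogonal projection. For $v\in\fd$ put $\theta(v)=\pr\circ\ad_v|_\fk$.

Decompose the body velocity of a smooth curve as $\xi=v+p^\sharp$. Here $v\in\fd$, $p=\M(\xi,\cdot)|_\fk$, and $p^\sharp\in\fk$ is the vector dual to $p$. For $w\in\fk$ we have
\[
b_w(\xi)=p(\theta(v)w)+p([p^\sharp,w]).
\]
Hence, for any subspace $\fk_1\subset\fk$, the curve is $\fk_1$-admissible if and only if
\begin{equation}\label{eq:red}
\dot g=g(v+p^\sharp),\qquad \dot p=p\circ(\theta(v)+\ad_{p^\sharp})+f,\qquad f(t)\in\fk^*,\quad f(t)|_{\fk_1}=0 .
\end{equation}
The $\fk$-admissible curves correspond to $f=0$, with $v$ arbitrary.

Let $\fa\subset\fg\oplus\mathfrak{gl}(\fk)$ be the subalgebra generated by the pairs $(v,\theta(v))$, $v\in\fd$. Its projection to $\fg$ is $\fh$. The next lemma is a Lie extension argument in the sense of \cite{Jur}.

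\begin{lemma}\label{lem:ext}
Let $(X,D)\colon I\to\fa$ be smooth and let $(g,p)$ be a solution on $I$ of
\begin{equation}\label{eq:ext}
\dot g=g(X+p^\sharp),\qquad\dot p=p\circ(D+\ad_{p^\sharp}).
\end{equation}
For every $v_0\in\fd$, the curve $g$ is a uniform limit of smooth $\fk$-admissible curves starting at $g(0)$ with body velocity $v_0+p(0)^\sharp$.
\end{lemma}

\begin{proof}
The group $G\times\mathrm{GL}(\fk)$ acts on $G\times\fk^*$ on the right by $(g,p)\cdot(a,B)=(ga,p\circ B)$. With $x=(g,p)$, equation \eqref{eq:ext} reads $\dot x=Z(x)+x\cdot(X,D)$ for a fixed vector field $Z$. Let $\alpha$ be the curve in this group that starts at the identity and has body velocity $(X,D)$. Then $y=x\cdot\alpha^{-1}$ solves
\[
\dot y=Z(y\cdot\alpha)\cdot\alpha^{-1},
\]
and this equation does not involve $\dot\alpha$.

By Proposition~\ref{prop:LS}, $\alpha$ is a uniform limit of smooth curves $\alpha_j$ that start at the identity and have body velocity $(v_j,\theta(v_j))$, with $v_j(0)=v_0$. The corresponding solutions $y_j$, with $y_j(0)=x(0)$, are defined on $I$ for $j$ large and converge uniformly to $y$. The curves $y_j\cdot\alpha_j$ solve \eqref{eq:red} with $f=0$ and converge to $x$.
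\end{proof}

\begin{corol}\label{cor:rest}
The system $\Sigma(\fk,\M)$ tracks from rest if and only if $\fh=\fg$. If $\fh=\fg=[\fg,\fg]$ and $\dim\fk\leq1$, then it has the SCTP.
\end{corol}

\begin{proof}
If $\fh=\fg$, lift the body velocity $X$ of the target to a smooth curve $(X,D)$ in $\fa$, and apply Lemma~\ref{lem:ext} with $p=0$ and $v_0=0$. If $\fh\neq\fg$, a trajectory starting at rest has $p\equiv0$, so it is tangent to the left-invariant foliation defined by $\fh$. Such trajectories cannot approximate a short curve transverse to the foliation.

In the last case $\mathfrak{gl}(\fk)$ is abelian, so $\fa\supset[\fa,\fa]=\fg\oplus0$. Write the initial body velocity of the target as $v_0+p^\sharp$. The target and the constant $p$ solve \eqref{eq:ext} with $D=0$ and a suitable $X$.
\end{proof}

\begin{thm}\label{thm:rest}
Let $\fm$ be a traceless subalgebra of $\fg$. The following are equivalent.
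\begin{enumerate}
\item $\Sigma(\fm,\M)$ tracks from rest for every inertia $\M$.
\item There is no decomposition $\fg=\fh+\fk$ in which $\fh$ is a proper subalgebra of $\fg$ and $\fk$ is a subalgebra of $\fm$ that preserves an inner product on $\fg/\fk$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (2) and fix $\M$. The core $\fk$ of $\fm$ is an isometric subalgebra, so $\fk^\perp$ generates $\fg$ by (2). Corollary~\ref{cor:rest} and Lemma~\ref{lem:core} give (1).

Conversely, given such a decomposition, pick a complement $\fd\subset\fh$ of $\fk$ in $\fg$. Choose $\M$ so that $\fk^\perp=\fd$ and so that its restriction to $\fd\simeq\fg/\fk$ is the invariant inner product. Then $\fk$ is isometric and $\Sigma(\fk,\M)$ does not track from rest. Neither does $\Sigma(\fm,\M)$, because $\fk\subset\fm$.
\end{proof}

\subsection{Forces produced by an initial spin}\label{s:spin}

We keep the notation of Section~\ref{s:hol} and turn to the case $\fh\neq\fg$. Set
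\[
\hol=\{D\in\mathfrak{gl}(\fk)\mid(0,D)\in\fa\}.
\]
By Lemma~\ref{lem:ext}, each $D\in\hol$ produces the force $p\circ D$, which vanishes at rest. We show that these forces are enough to shrink the passive space to a smaller subalgebra.

\begin{prop}\label{prop:spin}
Let $\fk$ be an isometric subalgebra such that $\ad\fk$ preserves some inner product on $\fg$. Let $\rho\colon\fg\to\bar\fg$ be a homomorphism onto a compact Lie algebra. Assume that
\begin{equation}\label{eq:hyp}
\rho(\fh)\neq\bar\fg,\qquad \rho(\fk)+\fii\neq\bar\fg\quad\text{for every proper ideal $\fii$ of $\bar\fg$}.
\end{equation}
Then there is a subalgebra $\fk_1\subsetneq\fk$ with the following property. Every smooth $\fk_1$-admissible curve $g$ is a uniform limit of smooth $\fk$-admissible curves that start at $g(0)$ and whose initial velocities converge to $\dot g(0)$.
\end{prop}

\begin{proof}
We use twice the following observation.
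\begin{itemize}
\item[$(*)$] If $\fb_1,\fb_2$ are subalgebras of a Lie algebra, $\fb_1$ is generated by a set $S$, and $[S,\fb_2]\subset\fb_1+\fb_2$, then $\fb_1+\fb_2$ is a subalgebra.
\end{itemize}
Indeed, the elements whose adjoint action preserves $\fb_1+\fb_2$ form a subalgebra containing $S$.

\medskip
\noindent\textit{Step 1. An auxiliary Lie algebra.}
Let $K$ be the connected Lie subgroup of $G$ with Lie algebra $\fk$. For $X\in\fg$ define a vector field on $K$ by
\[
\Lambda_X(a)=a\,\pr(\Ad_{a^{-1}}X).
\]
These fields are modelled on the dressing fields of \cite{LW}, with the difference that $\fd$ need not be a subalgebra. Left translation by $a\in K$ sends $\Lambda_X$ to $\Lambda_{\Ad_aX}$. For $w\in\fk$ the field $\Lambda_w$ generates left translations, and so $[\Lambda_w,\Lambda_X]=-\Lambda_{[w,X]}$.

In the product of $\fg$ with the Lie algebra of vector fields on $K$, put $\iota X=(X,-\Lambda_X)$. Let $\fL$ and $\fJ$ be the subalgebras generated by $\iota\fg$ and $\iota\fd$. They may be infinite-dimensional. We identify $\fk$ with $\iota\fk$, so that
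\begin{equation}\label{eq:equiv}
[w,\iota X]=\iota[w,X],\qquad w\in\fk,\ X\in\fg .
\end{equation}
The vector field component of every element of $\fJ$ vanishes at $e$, whereas $\Lambda_w(e)=w$. Thus $\fk\cap\fJ=0$. By \eqref{eq:equiv} and $(*)$, we get $\fL=\fk\oplus\fJ$ as vector spaces.

Let $\kappa\colon\fL\to\fk$ be the projection along $\fJ$. Let $\pi\colon\fL\to\fg$ be the homomorphism given by the first component, and put $\fR=\ker\pi$. Note that $\pi(\fJ)=\fh$. The algebra $\fJ$ acts on $\fL/\fJ\simeq\fk$ by $\Theta(Y)w=\kappa[Y,w]$, and $\Theta(\iota v)=\theta(v)$ for $v\in\fd$. Therefore
\[
\fa=(\pi,\Theta)(\fJ),\qquad\hol=\Theta(\fJ\cap\fR).
\]
Put $\fl=\fk\cap\fh$. For $Y\in\fR$ we have $\kappa Y=\pi(\kappa Y-Y)\in\fh$. Since $\fR$ is an ideal, every $D\in\hol$ maps $\fk$ into $\fl$.

\medskip
\noindent\textit{Step 2. Definition of $\fk_1$.}
For $p\in\fk^*$ let
\[
\fn_p=\{w\in\fk\mid p(Dw)=0\text{ for all }D\in\hol\}.
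\]
Let $\mathcal U$ be the set of those $p$ at which the linear map $\hol\ni D\mapsto p\circ D$ has its largest rank. Then $\mathcal U=\{\chi>0\}$, where $\chi$ is the sum of the squares of the minors of that size (with $\chi=1$ if the rank is zero). The nonzero polynomial $\chi$ depends only on $p|_\fl$, and $\fn_p$ depends continuously on $p\in\mathcal U$.

Let $S$ be the span of the spaces $\fn_p$, $p\in\mathcal U$, and let $\fn$ be the subalgebra generated by $S$. For $Y\in\fJ$, the map $B=\exp\Theta(Y)$ normalizes $\hol$. Hence $\fn_{p\circ B}=B^{-1}\fn_p$, and $S$ is invariant under $\Theta(\fJ)$. This means that $[S,\fJ]\subset S+\fJ$. By $(*)$,
\[
\fP=\fn\oplus\fJ
\]
is a subalgebra. Then $\pi(\fP)=\fn+\fh$ is a subalgebra of $\fg$, and so is
\[
\fk_1=\fk\cap(\fn+\fh)=\fn+\fl .
\]

\medskip
\noindent\textit{Step 3. Approximation.}
Let $(g,p,v,f)$ be a smooth solution of \eqref{eq:red}. For $q\in\mathcal U$, the covector $f(t)$ vanishes on $\fn_q$, so $f(t)=q\circ D(t,q)$ for some $D(t,q)\in\hol$. The rank being constant, the solution of least norm is smooth on $I\times\mathcal U$.

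Fix a smooth function $\beta\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\delta>0$ consider the equation on $\fk^*$
\begin{equation}\label{eq:cut}
\dot q=q\circ(\theta(v(t))+\ad_{q^\sharp})+\beta(\chi(q)/\delta)\,f(t).
\end{equation}
The quadratic term is orthogonal to $q$. Hence $p$, and all solutions of \eqref{eq:cut} with $|q(0)-p(0)|\leq1$, stay on $I$ in a ball $\mathcal B$ independent of $\delta$.

The last term in \eqref{eq:cut} has zero divergence, because $f(t)$ vanishes on $\fl$ and $\chi$ depends only on $q|_\fl$. By Liouville's formula, the Jacobian determinant of the flow along these solutions is bounded below by some $c>0$ independent of $\delta$. Let $T_\delta(q_0)$ be the time spent in $\{\chi<2\delta\}$ by the solution starting at $q_0$. By Fubini's theorem,
\[
\int_{|q_0-p(0)|\leq1}T_\delta(q_0)\,dq_0\leq\frac{\tau}{c}\,\mathrm{vol}\big(\mathcal B\cap\{\chi<2\delta\}\big)\longrightarrow0\qquad\text{as }\delta\to0 .
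\]
We can therefore choose $\delta_j\to0$ and solutions $q_j$ of \eqref{eq:cut}, with $\delta=\delta_j$, such that $q_j(0)\to p(0)$ and $T_{\delta_j}(q_j(0))\to0$. By Gronwall's lemma, $q_j\to p$ uniformly.

Define $g_j$ by $\dot g_j=g_j(v+q_j^\sharp)$ and $g_j(0)=g(0)$. Then $g_j\to g$ uniformly. Moreover, $(g_j,q_j)$ solves \eqref{eq:ext} for the smooth curve
\[
(v,\theta(v))+\big(0,\beta(\chi(q_j)/\delta_j)\,D(t,q_j)\big)\in\fa .
\]
Lemma~\ref{lem:ext}, with $v_0=v(0)$, gives the approximation property.

It remains to prove that $\fk_1\neq\fk$. Assume from now on that $\fk_1=\fk$, so that $\pi(\fP)=\fg$.

\medskip
\noindent\textit{Step 4. A finite-dimensional quotient of $\fP$.}
The algebra $\fn$ acts on the dual space $\fR^*$ by $(w\cdot\ell)(Y)=\ell([Y,w])$. For $p\in\fk^*$ let $\ell_p=p\circ\kappa|_\fR$. The space $W=\{\ell_p\mid p\in\fk^*\}$ consists of all the linear forms on $\fR$ that vanish on $\fJ\cap\fR$. If $p\in\mathcal U$, $w\in\fn_p$ and $Y\in\fJ\cap\fR$, then
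\[
(w\cdot\ell_p)(Y)=p(\Theta(Y)w)=0 .
\]
Thus $w\cdot\ell_p\in W$. Filtering $N=U(\fn)W$ as in Theorem~\ref{thm:gabber}, we obtain
\begin{equation}\label{eq:rel}
w\,\ell_p=0\ \text{ in }\gr N,\qquad p\in\mathcal U,\ w\in\fn_p .
\end{equation}

Let $\eta\in\fn^*_\C$ be a point of the support of the $\mathrm S(\fn_\C)$-module $(\gr N)_\C$. The fibre at $\eta$ is nonzero and is spanned by the images of the $\ell_p$. So the image of $\ell_p$ is nonzero for $p$ outside a proper subspace of $\fk^*$. By \eqref{eq:rel}, $\eta$ vanishes on $\fn_p$ for a dense set of $p\in\mathcal U$, and by continuity for all of them. By the Nullstellensatz, $S$ lies in the radical of the annihilator of $\gr N$. By Theorem~\ref{thm:gabber}, so does $\fn$. Hence $\gr N$ and $N$ are finite-dimensional.

The common kernel $\fI\subset\fR$ of the elements of $N$ has finite codimension in $\fL$. It is stable under $\ad\fn$ and contained in $\fJ\cap\fR$. By the Poincar\'e--Birkhoff--Witt theorem, the ideal of $\fP$ that it generates is
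\[
U(\fJ)U(\fn)\,\fI=U(\fJ)\,\fI\subset\fJ\cap\fR .
\]
The quotient of $\fP$ by this ideal is a finite-dimensional Lie algebra $\fe=\fn\oplus\fj$, where $\fj$ is the image of $\fJ$. The map $\rho\circ\pi$ induces a surjective homomorphism $\sigma\colon\fe\to\bar\fg$ with $\sigma(\fj)=\rho(\fh)$ and $\sigma(\fn)\subset\rho(\fk)$.

\medskip
\noindent\textit{Step 5. Contradiction.}
Put $\bar\fg'=[\bar\fg,\bar\fg]$. Every hyperplane containing $\bar\fg'$ is an ideal, so \eqref{eq:hyp} implies $\rho(\fk)\subset\bar\fg'$.

By \eqref{eq:equiv}, iterated brackets make the $\fk$-module $\fL$ a quotient of $\bigoplus_{j\geq1}\fg^{\otimes j}$. Hence the $\fn$-module $\fe$ is a subquotient of a finite sum of tensor powers of $\fg$, and it carries an invariant inner product. By Theorem~\ref{thm:mostow}, $\ad\fn$ preserves a Levi subalgebra of $\fe$. It then preserves the sum $\fs$ of the compact simple ideals of this Levi subalgebra. Since $\bar\fg$ is compact, $\sigma(\fs)=\bar\fg'$.

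The subalgebra $\fc=\fn+\fs$ is the product of its semisimple ideal $\fs$ and of a quotient of $\fn$, so it is compact. Moreover $\sigma(\fc)=\bar\fg'$, and $\fc=\fn\oplus\fj_0$ with $\fj_0=\fc\cap\fj$. By Theorem~\ref{thm:ozeki}, $\fc$ is isomorphic to $\fn\times\fj_0$.

For a compact Lie algebra $\fb$, let $\fb^{(d)}$ be the sum of its simple ideals of dimension at least $d$. Homomorphisms between compact Lie algebras respect these ideals, and surjective ones map them onto each other. Thus $\fn^{(d)}\oplus\fj_0^{(d)}\subset\fc^{(d)}$, and the isomorphism above shows that the dimensions agree. Applying $\sigma$, we get
\[
\bar\fg^{(d)}=\sigma(\fn^{(d)})+\sigma(\fj_0^{(d)}).
\]
If $\sigma(\fn^{(d)})$ had a nonzero projection to a simple ideal of $\bar\fg$ of dimension $d$, this projection would be onto, contrary to \eqref{eq:hyp}. Hence $\bar\fg^{(d)}\subset\bar\fg^{(d+1)}+\rho(\fh)$ for every $d$. By descending induction, $\bar\fg'\subset\rho(\fh)$. Then $\bar\fg=\rho(\fh)+\rho(\fk)=\rho(\fh)$, which contradicts \eqref{eq:hyp}.
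\end{proof}

\subsection{A criterion for compact groups}

\begin{thm}\label{thm:compact}
Let $G$ be compact and let $\fm$ be a subalgebra of $\fg$. The following are equivalent.
\begin{enumerate}
\item $\Sigma(\fm,\M)$ has the CTP for every inertia.
\item $\Sigma(\fm,\M)$ tracks from almost rest for every inertia.
\item $\fm+\fii\neq\fg$ for every proper ideal $\fii$.
\end{enumerate}
Moreover, $\Sigma(\fm,\M)$ tracks from rest for every inertia if and only if $\fm+\fh\neq\fg$ for every proper subalgebra $\fh$.
\end{thm}

\begin{proof}
The last statement follows from Theorem~\ref{thm:rest}, since $\fm$ preserves an inner product on $\fg/\fm$. Clearly (2) implies (1).

To prove that (3) implies (2), fix $\M$ and argue by induction on $\dim\fm$. Condition (3) is inherited by the subalgebras of $\fm$. Let $\fk$ be the core of $\fm$. By Lemma~\ref{lem:core}, $\fk$ is an isometric subalgebra and it is enough to show that $\Sigma(\fk,\M)$ tracks from almost rest. If $\fk^\perp$ generates $\fg$, which includes the case $\fk=0$, this follows from Corollary~\ref{cor:rest}. Otherwise Proposition~\ref{prop:spin}, with $\rho$ the identity, provides a subalgebra $\fk_1\subsetneq\fk$. By induction $\Sigma(\fk_1,\M)$ tracks from almost rest, and by the same proposition so does $\Sigma(\fk,\M)$.

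Finally, assume that $\fm+\fii=\fg$ for a proper ideal $\fii$. Let $\fk\neq0$ be an ideal of $\fm$ complementary to $\fm\cap\fii$, so that $\fg=\fii\oplus\fk$. Choose $\M$ making $\fii$ and $\fk$ orthogonal and agreeing on each of them with an $\ad$-invariant inner product of $\fg$. Then $\fk$ is isometric, $\theta=0$ and $p\circ\ad_{p^\sharp}=0$. So $p$ is constant along $\fk$-admissible curves.

Near $e$, choose a $\fk$-valued map $z$ that is constant on the local leaves of the foliation defined by $\fii$, with $z(e)=0$ and $dz(e)=\pr$. Then $\dot z=R(g)p^\sharp$ with $R(e)=\mathrm{id}$, and $\varphi=p(z)$ satisfies $\dot\varphi\geq|p|^2/2$ near $e$. By Lemma~\ref{lem:obs}, applied to a component of $z$, the CTP fails for $\Sigma(\fk,\M)$ and hence for $\Sigma(\fm,\M)$.
\end{proof}

\begin{corol}\label{cor:simple}
Let $G$ be compact and simple. Every layout whose passive space does not generate $\fg$ tracks from almost rest for every inertia.
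\end{corol}

\begin{proof}
Apply Theorem~\ref{thm:compact} to the subalgebra generated by the passive space.
\end{proof}

\begin{remark}
For simple $\fg$, the two criteria in Theorem~\ref{thm:compact} differ exactly when $\fg=\fm+\fh$ with both subalgebras proper. Such decompositions were classified by Onishchik \cite{Oni}. An example is $\so(6)=\so(5)+\mathfrak u(3)$. Take $\fm=\so(5)$ and the inertia constructed in the proof of Theorem~\ref{thm:rest}. Then $\K_l=\K_0$ for every $l$, and all Lie brackets of these fields are tangent to the cosets of $\mathrm U(3)$. The system is not configuration accessible from rest, and yet it has the CTP.
\end{remark}

\subsection{The least number of actuators}

We identify $\so(n)$ with its dual by means of the trace form. Elements of $\se(n)^*$ are wrenches $(\Pi,P)$, with moment $\Pi\in\so(n)$ and force $P\in\R^n$. A \textbf{couple} is a wrench with $P=0$.

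The \textbf{axial layout} on $\SO(n)$ has passive space $\so(n-1)$. It consists of the $n-1$ couples acting in the coordinate planes that contain the last body axis. The \textbf{axial layout} on $\SE(n)$ has passive space $\se(n-1)$, and adds a thrust along that axis. For $n=3$ it is the layout studied in \cite{CS,BS10,BS15}.

The lower bounds come from differentiating the eigenvectors whose existence is forced by Proposition~\ref{prop:hautus}.

\begin{lemma}\label{lem:orbit}
Let $\mathcal Q$ be an $\ad^*$-invariant positive semidefinite symmetric form on $\fg^*$, extended complex-bilinearly. Let $k=\dim F$ and let $O\subset\fm$ be open. Let $f\colon O\to F_\C$ and $\lambda\colon O\to\C$ be smooth maps with
\[
\ad^*_wf(w)=\lambda(w)f(w),\qquad\mathcal Q(f,\bar f)>0,
\]
where $\lambda$ is identically zero or nowhere zero. Then, at every $w\in O$, the space $E=\ad^*_{\fg_\C}f$ has complex dimension at most $2k-2$. If equality holds, then $\dim(E\cap F_\C)=k-1$. If equality holds and $\lambda\equiv0$, then also $F_\C=\C f+df(\fm_\C)$.
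\end{lemma}

\begin{proof}
The form $(x,y)\mapsto f([x,y])$ is skew-symmetric, so $\ad^*_{\fm_\C}f$ has the same dimension as the image of $E$ in $\fm_\C^*=\fg_\C^*/F_\C$. That is,
\[
\dim E=\dim\ad^*_{\fm_\C}f+\dim(E\cap F_\C).
\]
We bound both terms by $k-1$. The space $H=\{y\in F_\C\mid\mathcal Q(f,y)=0\}$ has dimension $k-1$, because $\bar f\in F_\C\setminus H$. By invariance of $\mathcal Q$, it contains $E\cap F_\C$.

Let $T=\C f+df(\fm_\C)\subset F_\C$. Differentiating the eigenvalue equation gives
\[
\ad^*_xf=d\lambda(x)f-(\ad^*_w-\lambda)\,df(x),\qquad x\in\fm,
\]
and $(\ad^*_w-\lambda)T$ has dimension at most $\dim T-1$. If $\lambda\equiv0$, then $\dim\ad^*_{\fm_\C}f\leq\dim T-1\leq k-1$. Otherwise, invariance gives $\mathcal Q(f,f)\equiv0$ on $O$. In that case $T\subset H$, and $\dim\ad^*_{\fm_\C}f\leq\dim T\leq k-1$. The statements about equality follow.
\end{proof}

\begin{thm}\label{thm:min}
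Let $n\geq3$, $n\neq4$.
\begin{enumerate}
\item A layout that has the CTP for every inertia has at least $n-1$ actuators on $\SO(n)$, and at least $n$ actuators on $\SE(n)$.
\item The axial layouts attain these bounds. They track from almost rest for every inertia.
\item Each of the two axial layouts tracks from rest for every inertia if and only if $n$ is odd and $n\neq7$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\rho\colon\se(n)\to\so(n)$ be the projection.

\medskip
\noindent\textit{Proof of (1).}
By Proposition~\ref{prop:hautus}, every $\ad^*_w$, $w\in\fm$, has an eigenvector in $F_\C$. By semialgebraic choice \cite{BCR}, an eigenvector $f$ and its eigenvalue $\lambda$ can be chosen smoothly on a nonempty open set $O\subset\fm$. Shrinking $O$, we may assume that $\lambda$ is nowhere zero or identically zero. In the second case we may also assume that $f$ is real, by passing to its real or imaginary part. Only these data are used in the argument for $\SO(n)$.

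Let $G=\SO(n)$, and apply Lemma~\ref{lem:orbit} with the invariant inner product. For $n=3$ we have $\dim E\geq2$, so $k\geq2$. Let $n\geq5$ and suppose that $k\leq n-2$. Then $\dim E\leq2n-6$ on $O$.

If $\lambda\neq0$, then $f$ is nilpotent. Nonzero nilpotent orbits of $\so(n,\C)$ have dimension at least $2n-6$, with equality only for the orbit of a highest root vector \cite{CM}. So $k=n-2$ and equality holds in Lemma~\ref{lem:orbit}. The group $\SO(n)$ is transitive on the lines in that orbit. Hence $f$ is a highest root vector for some maximal torus of $\so(n)$ and some choice of positive roots. Then $E$ lies in the sum of $\C[f,\bar f]$ and of the positive root spaces, and so $E\cap\bar E\subset\C[f,\bar f]$. The element $[f,\bar f]$ is not in $F_\C$, because
\[
\mathcal Q(w,[f,\bar f])=\mathcal Q([w,f],\bar f)\neq0 .
\]
Therefore $E\cap F_\C$ meets its conjugate trivially. This gives $2(k-1)\leq k$, contradicting $k\geq3$.

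If $\lambda\equiv0$, then $f$ is a real skew-symmetric matrix, of rank $2s$ say. Its centralizer lies in a copy of $\mathfrak u(s)\oplus\so(n-2s)$, so $\dim E\geq s(2n-3s-1)$. For $1\leq s\leq n/2$ this number exceeds $2n-6$, except when $(n,s)=(6,3)$, where it equals $2n-6$. Hence $n=6$ and $k=4$, the centralizer of each $f(w)$ is $\mathfrak u(3)$, and $f(w)^2$ is scalar. By the equality case of Lemma~\ref{lem:orbit}, the real multiples of the $f(w)$ fill an open subset of $F$. So $y^2$ is scalar for every $y\in F$. Two orthogonal nonzero elements of $F$ are then multiples of anticommuting complex structures on $\R^6$. This is impossible, since $4$ does not divide $6$.

Let now $G=\SE(n)$, and take $\mathcal Q((\Pi,P),(\Pi',P'))=P\cdot P'$. Suppose first that the force $P$ of $f$ is nonzero somewhere, hence on an open subset of $O$. The form $f([\cdot,\cdot])$ vanishes on pairs of translations, and the only translations in its kernel are the multiples of $P$. So its rank $\dim E$ is at least $2(n-1)$, and Lemma~\ref{lem:orbit} gives $k\geq n$.

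Otherwise $f$ takes values in the complexification of the space $F_0$ of couples in $F$. The annihilator of $F_0$ in $\so(n)$ is $\rho(\fm)$, and $\ad^*_wf=\ad^*_{\rho(w)}f$. Composing $f$ with a local section of $\rho|_O$ and using the argument for $\SO(n)$, we get $\dim F_0\geq n-1$. Finally $F\neq F_0$. Indeed, for the standard product metric, a body driven only by couples has a centre moving on straight lines. Hence $k\geq n$.

\medskip
\noindent\textit{Proof of (2).}
On $\SO(n)$ this follows from Corollary~\ref{cor:simple}. On $\SE(n)$, let $\fk\subset\se(n-1)$ be an isometric subalgebra and let $\fh$ be generated by $\fk^\perp$. We check two facts.

First, $\ad\fk$ preserves an inner product on $\fg$. If $y\in\fk$ is a translation, then $\ad_y$ is both nilpotent and skew-symmetric on $\fg/\fk$, so $[\fg,y]\subset\fk$. Thus $\fk\cap\R^n$ is a proper $\so(n)$-invariant subspace of $\R^n$, and it is zero. The invariant form $\operatorname{tr}(\rho(X)\rho(Y))$ is then definite on $\fk$. So $\fk$ has an invariant complement, isomorphic to $\fg/\fk$, and both summands carry invariant inner products.

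Second, if $\rho(\fh)=\so(n)$, then $\fh=\fg$. Otherwise $\fh\cap\R^n=0$, so $\fh$ is semisimple and fixes a point of $\R^n$. Every element of $\fh+\se(n-1)$ moves that point orthogonally to the last axis. This contradicts $\fh+\fk=\fg$.

Hence either $\fh=\fg$, or Proposition~\ref{prop:spin} applies with the homomorphism $\rho$, since $\so(n)$ is simple. The induction in the proof of Theorem~\ref{thm:compact} now works for the subalgebras of $\se(n-1)$, and it proves (2).

\medskip
\noindent\textit{Proof of (3).}
Let $\fh_0$ be a subalgebra with $\fh_0+\so(n-1)=\so(n)$. The closure of the corresponding subgroup is transitive on the sphere $S^{n-1}$, and its Lie algebra has the same derived algebra as $\fh_0$. If $n$ is odd and $n\neq7$, the only closed connected subgroup of $\SO(n)$ transitive on $S^{n-1}$ is $\SO(n)$ itself \cite{MS,Borel}. So $\fh_0=\so(n)$. On $\SO(n)$ we conclude by Theorem~\ref{thm:compact}. On $\SE(n)$, the second fact above shows that the orthogonal complement of the core generates $\fg$, and we conclude by Corollary~\ref{cor:rest} and Lemma~\ref{lem:core}.

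If $n$ is even or $n=7$, we can take for $\fh_0$ the proper subalgebra $\mathfrak u(n/2)$ or the exceptional algebra $\fg_2$, respectively. Apply Theorem~\ref{thm:rest} with $\fk=\so(n-1)$, and with $\fh=\fh_0$ on $\SO(n)$ or $\fh=\fh_0\ltimes\R^n$ on $\SE(n)$.
\end{proof}

\begin{remark}
The case $n=4$ has to be excluded from (2). The algebra $\so(4)$ is the sum of $\so(3)$ and a proper ideal, so by Theorem~\ref{thm:compact} the axial layout on $\SO(4)$ lacks the CTP for some inertia. We do not determine the least number of actuators for $n=4$.
\end{remark}

\subsection{Example: the underwater vehicle}

On $\SE(3)$ all layouts can be classified. Write $g=(A,r)$ for the attitude and the position, $\xi=(\omega,v)\in\R^3\times\R^3$, and $\M\xi=(\Pi,P)$. Then \eqref{eq:sys} becomes Kirchhoff's system
\[
\dot Ay=A(\omega\times y)\quad(y\in\R^3),\qquad\dot r=Av,\qquad
(\dot\Pi,\dot P)=(\Pi\times\omega+P\times v,\ P\times\omega)+u .
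\]
Here $\M$ ranges over all positive definite $6\times6$ matrices. We do not ask which of them arise from the shape of a hull.

\begin{thm}\label{thm:se3}
For a layout $F$ on $\SE(3)$, the following are equivalent.
\begin{enumerate}
\item The CTP holds for every inertia.
\item The SCTP holds for every inertia.
\item $F$ contains two linearly independent couples and a wrench with nonzero force.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(e_1,e_2,e_3)$ be the standard basis of $\R^3$. Condition (3) says that the angular parts of the elements of $\fm$ span at most a line, and that $\fm$ does not contain all translations. Changes of body frame preserve all three statements. Clearly (2) implies (1).

\medskip
\noindent\textit{(3) implies (2).}
We may assume that $\fm$ lies in the subalgebra $\fx=\{(\omega,v)\mid\omega\in\R e_3\}$. Fix $\M$ and let $\fk$ be the core of $\fm$. It is spanned by elements $w$ with $b_w\geq0$ on $\fk^\perp$. For such a $w$, the restriction of $b_w$ to $\fx^\perp\subset\fk^\perp$ has zero trace, because $\fx$ is traceless. So this restriction vanishes. By the Cauchy--Schwarz inequality, the polar form of $b_w$ vanishes on $\fx^\perp\times\fk^\perp$. By linearity this holds for every $w\in\fk$.

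Let $T=\{y\in\R^3\mid(0,y)\in\fk\}$, which is a proper subspace of $\R^3$. For $w=(0,y)$ we have $b_w(\xi)=P\cdot(\omega\times y)$. Every $\xi'=(\omega',v')\in\fx^\perp$ has $P'=0$. Polarizing, we obtain
\[
P\cdot(\omega'\times y)=0,\qquad\xi'\in\fx^\perp,\ \xi\in\fk^\perp,\ y\in T .
\]
As $\xi$ ranges over $\fk^\perp$, the vector $P$ ranges over the Euclidean orthogonal complement of $T$. As $\xi'$ ranges over $\fx^\perp$, the vector $\omega'$ ranges over a plane, and a plane generates $\so(3)$. Hence $T$ is rotation invariant, so $T=0$ and $\dim\fk\leq1$.

Thus $\fk$ is a traceless subalgebra equal to its own core, and it is isometric by Lemma~\ref{lem:core}. The algebra $\se(3)$ has no subalgebra of codimension one. Indeed, such a subalgebra would project onto $\so(3)$ and meet the translations in an invariant plane. So $\fk^\perp$ generates $\se(3)$. Since $\se(3)$ equals its derived algebra, Corollary~\ref{cor:rest} and Lemma~\ref{lem:core} give the SCTP.

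\medskip
\noindent\textit{(1) implies (3).}
If $F$ contains only couples and $\M$ is the identity matrix, then $\ddot r=0$ and the CTP fails. It remains to exclude that $\fm$ contains a plane on which the angular part is injective. Enlarging $F$, we may assume that $\fm$ is this plane.

Diagonalize the quadratic forms $|\omega|^2$ and $\omega\cdot v$ simultaneously on $\fm$. After a rotation of the body frame, $\fm$ has a basis $(e_1,y_1),(e_2,y_2)$ with $e_1\cdot y_2+e_2\cdot y_1=0$. A translation of the frame adds $x\times e_j$ to $y_j$, for an arbitrary $x\in\R^3$. So we may assume that $\fm$ is spanned by
\[
w_1=(e_1,h_1e_1),\qquad w_2=(e_2,h_2e_2),
\]
which are the principal screws of Ball \cite{Ball}.

Suppose that $h_1\neq h_2$. Choose $w=(\omega,v)=c_1w_1+c_2w_2$ with $c_1c_2\neq0$, $|\omega|=1$ and $\omega\cdot v\neq0$. The eigenvalues of $\ad^*_w$ are $0$ and $\pm i$. Its kernel consists of the wrenches $(\alpha\omega+\beta v,\beta\omega)$. Such a wrench takes the value $c_j(\alpha+2\beta h_j)$ on $w_j$, so it lies in $F_\C$ only if it is zero.

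An eigenvector for $\lambda=\pm i$ satisfies $P\times\omega=\lambda P$ and $\Pi\times\omega+P\times v=\lambda\Pi$. Multiplying the second equation by $\bar P$ and using the first gives $v\cdot(\bar P\times P)=0$. If $P\neq0$, then $\bar P\times P$ is a nonzero multiple of $\omega$, which contradicts $\omega\cdot v\neq0$. So $P=0$. The couples in $F_\C$ are multiples of $(e_3,0)$, which is not an eigenvector for $\pm i$. By Proposition~\ref{prop:hautus}, the CTP fails for some inertia.

Suppose finally that $h_1=h_2=h$, and take
\[
\M(\xi,\xi)=|\omega|^2+(v_1-h\omega_1)^2+(v_2-h\omega_2)^2+v_3^2 .
\]
Then $\Pi+hP=\omega+hv_3e_3$ and $v=P+h(\omega_1,\omega_2,0)$. Equations \eqref{eq:adm} are the first two components of
\[
\frac{d}{dt}(\Pi+hP)=(\Pi+hP)\times\omega+P\times v .
\]
With $\zeta=\omega_1+i\omega_2$, they read $\dot\zeta=2ihv_3\zeta$.

Let $a=Ae_3$, so that $\dot a=A(\omega_2,-\omega_1,0)$ and $\frac{d}{dt}(a\cdot r)=v_3+\dot a\cdot r$. Put
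\[
\eta=\exp(-2ih\,a\cdot r)\,\zeta,\qquad z=-a_2+ia_1,\qquad\varphi=\operatorname{Re}(\bar z\eta).
\]
Then $\dot\eta=-2ih(\dot a\cdot r)\eta$. The quantities $\dot z$ and $\varphi$ are linear in $(\omega_1,\omega_2)$, and $\dot\varphi$ is a quadratic form in $(\omega_1,\omega_2)$, all with coefficients depending smoothly on $g$. At the identity, $z=0$ and $\dot z=\eta=\zeta$, so $\dot\varphi=|\zeta|^2$ there. Lemma~\ref{lem:obs} applies to $\varphi$ and $\operatorname{Re}z$ near $e$, and the CTP fails.
\end{proof}

In particular, the submarine of \cite{BS15} has the SCTP for every positive definite inertia matrix, diagonal or not. This remains true if its thruster is moved to any position and given any direction. On $\SE(3)$, any five independent actuators work for every inertia. Three or four actuators in general position do not, since their span contains at most one independent couple.

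\end{document}
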